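# Sharp Barrier Update Rates for Interior Point Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the barrier parameter $\mu$ can be reduced by power updates in the Interior Point Differential Dynamic Programming (IPDDP) algorithms of Pavlov, Shames and Manzie. We consider full steps near a solution satisfying linear independence, strict complementarity and second-order sufficiency. Suppose that each value of $\mu$ is used for $p\ge2$ backward-forward passes and then replaced by $\mu^\tau$. Both IPDDP variants, started near the central path and regularised when needed, converge for $1<\tau<\tau_p$, where $\tau_2=(1+\sqrt{17})/4$ and $\tau_p=2-1/\lceil 2^p/7\rceil$ for $p\ge3$. A two-stage problem with one state constraint shows that every threshold is sharp, and that no $\tau>1$ is safe with one pass per value. On this problem, no sequence of power updates admits an error bound, uniform in the initial $\mu$, of order above $\sqrt[3]{3/2}\approx1.1447$ per pass. Three passes per value approach this order, whereas the primal-dual Newton method approaches order two.

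## I. Introduction

Differential Dynamic Programming (DDP), due to Mayne [2], is commonly regarded as Newton's method improved by feedback. Without constraints the two steps agree up to second-order terms [3], and DDP has the same local rates as the corresponding shooting methods [4]. Pavlov, Shames and Manzie [1] combined DDP with the primal-dual interior-point approach. They established local quadratic convergence of the resulting Feasible- and Infeasible-IPDDP algorithms for a fixed barrier parameter $\mu$, with constants that may depend on $\mu$. Their implementation eventually updates the parameter by $\mu\leftarrow\mu^{1.2}$.

The related literature falls into two groups. The first develops interior-point DDP further [5]–[8]. Xu, Gould and Shames [7] prove local quadratic convergence of a variant with modified Hessians, under a stagewise rank condition. Xu and Shames [8] prove its global convergence for fixed $\mu$, and explicitly leave the limit $\mu\to0$ aside. The second group studies that limit for general nonlinear programs. One primal-dual Newton step per value of $\mu$ gives superlinear convergence [9], of any order below two [10]. The primal log-barrier method is slower, because its first step after a reduction is badly scaled [11], [12].

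It is natural to ask whether IPDDP inherits the speed of the primal-dual Newton method. We show that it need not when a state constraint is active, and we compute the loss. With full steps, $p$ passes per value and the update $\mu\leftarrow\mu^\tau$, the worst-case threshold for $\tau$ near a regular solution is

$$
\tau_2=\frac{1+\sqrt{17}}4,\qquad \tau_p=2-\frac1{\lceil 2^p/7\rceil}\quad(p\ne2).\tag{1}
$$

| Passes per value $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Threshold $\tau_p$ | 1 | 1.281 | 3/2 | 5/3 | 9/5 | 19/10 |
| Order per pass $\tau_p^{1/p}$ | 1 | 1.132 | **1.145** | 1.136 | 1.125 | 1.113 |

Varying $p$ and $\tau$ during the run cannot improve on the best entry, in the sense of bounds that are uniform in the initial $\mu$. To our knowledge, these are the first convergence rates for IPDDP as $\mu\to0$.

The loss has two causes. The backward pass weights the curvature of the dynamics by the gradient of the value function. Just after a reduction of $\mu$, this gradient can differ from the costate by a quantity of order one. In addition, the forward pass feeds the linearisation error of the dynamics into the multipliers, with a gain of order $1/\mu$.

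Our analysis borrows the separation of normal and tangential errors from the barrier literature [12]. It also uses the view of the forward pass as a feedback correction of a Newton-type step [3], [13].

Section II states the problem and assumptions. Section III recalls the algorithms, derives estimates uniform in $\mu$, and proves convergence below the thresholds (1). Section IV proves the matching negative results, and Section V concludes.

## II. Preliminaries

Write $z_t=(x_t,u_t)$, $z_N=x_N$ and $z=(z_0,\dots,z_N)$. For a given $x_0$ and a fixed horizon $N$, consider

$$
\min_z\ F(z)=\sum_{t=0}^{N}q_t(z_t)\quad\text{s.t.}\quad x_{t+1}=f_t(z_t),\quad c_t(z_t)\le0\quad(0\le t<N),
$$

where all functions are three times continuously differentiable. Let $c(z)$ collect the inequality constraints and let $J$ be its Jacobian. The Lagrangian is

$$
\mathcal L=F+s^Tc+\sum_{t<N}\lambda_{t+1}^T\big(f_t(z_t)-x_{t+1}\big).
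$$

Its stationarity conditions are

$$
\nabla\big(q_t+s_t^Tc_t+\lambda_{t+1}^Tf_t\big)=(\lambda_t,0),\qquad\nabla q_N=\lambda_N,\tag{2}
$$

where the state component for $t=0$ defines $\lambda_0$.

Let $Z_t$ map control variations $(\delta u_t,\dots,\delta u_{N-1})$ to the resulting trajectory of the dynamics linearised at $z$. This trajectory vanishes before time $t$ and has $\delta x_t=0$. Put $Z=Z_0$.

**Assumption 1.** There is a KKT point $(z^\star,s^\star,\lambda^\star)$, with active set $\mathcal A$ and inactive set $\mathcal I$, at which:

1. $J_{\mathcal A}Z$ has full row rank;
2. $s^\star_{\mathcal A}>0$;
3. $Z^T\nabla^2_{zz}\mathcal L\,Z$ is positive definite on $\ker J_{\mathcal A}Z$.

The rank condition concerns the whole trajectory, so pure state constraints are allowed.

By the implicit function theorem (see, e.g., [14]), there is a continuously differentiable *central path* $(z(\mu),s(\mu),\lambda(\mu))$, defined for small $\mu\ge0$ and starting at the KKT point. It satisfies the dynamics, (2) and

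$$
s_i(\mu)y_i(\mu)=\mu,\qquad y(\mu):=-c(z(\mu)).
$$

We write $w(\mu)=(z(\mu),s(\mu),y(\mu))$ and $w^\star=w(0)$.

**Remark 1 (Notation).** A superscript $+$ marks the result of a pass. In Section III, $a\lesssim b$ and $a=O(b)$ involve constants independent of the iterate, the barrier parameters and the radius $\varepsilon$ introduced below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## III. IPDDP with a Vanishing Barrier Parameter

### A. The algorithms

An iterate is $w=(z,s,y)$, where $z$ satisfies the dynamics and $s,y>0$. Feasible-IPDDP also requires $y=-c(z)$. For a *target* $\mu>0$, put $S=\operatorname{diag}s$, $Y=\operatorname{diag}y$ and

$$
\Sigma=Y^{-1}S,\qquad \tilde s=Y^{-1}\big(\mu\mathbf 1+S(c+y)\big),\qquad g=\nabla F+J^T\tilde s .
$$

Both algorithms of [1] then have the following condensed form.

*1) Backward pass.* Start with $V_x^N=\nabla q_N$ and $V_{xx}^N=W_N=\nabla^2q_N$. For $t=N-1,\dots,0$, with $f_z$ the Jacobian of $f_t$, compute

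$$
\begin{aligned}
W_t&=\nabla^2(q_t+s_t^Tc_t)+V_x^{t+1}\cdot\nabla^2f_t+\rho\operatorname{diag}(0,I),\\
\hat Q_z^t&=g_t+f_z^TV_x^{t+1},\qquad \hat Q_{zz}^t=W_t+J_t^T\Sigma_tJ_t+f_z^TV_{xx}^{t+1}f_z,\\
[\alpha_t\ \ \beta_t]&=-(\hat Q_{uu}^t)^{-1}[\hat Q_u^t\ \ \hat Q_{ux}^t],\\
V_x^t&=\hat Q_x^t+\beta_t^T\hat Q_u^t,\qquad V_{xx}^t=\hat Q_{xx}^t+\hat Q_{xu}^t\beta_t .
\end{aligned}\tag{3}
$$

Here $\rho\ge0$ is the regularising shift of [1].

Let $W$ be block diagonal with blocks $W_t$. Then (3) is the Riccati recursion for the model

$$
\min_{\zeta\in\operatorname{range}Z}\ g^T\zeta+\tfrac12\zeta^T(W+J^T\Sigma J)\zeta.\tag{4}
$$

The tail Hessian $H_t=Z_t^T(W+J^T\Sigma J)Z_t$ is a principal submatrix of $H_0$. It involves $V_x^j$ only for $j>t$, and $H_t\succ0$ implies $\hat Q^t_{uu}\succ0$.

We fix the shift as follows. If the unshifted recursion is defined and gives $H_0\succeq\sigma I$, then $\rho=0$. Otherwise $\rho=\bar\rho$. The constant $\sigma\in(0,\frac12]$ is sufficiently small and $\bar\rho$ is sufficiently large, as specified in Lemma 2.

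*2) Forward pass.* With $x_0^+=x_0$, the full step is

$$
u_t^+=u_t+\alpha_t+\beta_t(x_t^+-x_t),\qquad x_{t+1}^+=f_t(z_t^+),\qquad s^+=\tilde s+\Sigma J(z^+-z).\tag{5}
$$

Feasible-IPDDP sets $y^+=-c(z^+)$. Infeasible-IPDDP sets $y^+=-c(z)-J(z^+-z)$. A *pass* means a backward pass followed by this full step. All results below apply to both variants.

### B. Properties of a single pass

Assumption 1 holds throughout the rest of this section. We measure the distance from $w$ to $w(\mu)$ by

$$
\begin{aligned}
d&=\|z-z(\mu)\|+\|y-y(\mu)\|,\qquad e=\|s-s(\mu)\|,\\
n&=\|y_{\mathcal A}-y_{\mathcal A}(\mu)\|+\|c_{\mathcal A}(z)+y_{\mathcal A}(\mu)\|+\|s_{\mathcal I}-s_{\mathcal I}(\mu)\|,
\end{aligned}
$$

and set $\chi(w,\mu)=d/\sqrt\mu+e+n/\mu$. Thus $n$ is the error in the components that vanish at the solution.

**Definition 1.** An iterate is *at level* $\nu$ if $0<\nu\le\varepsilon^2$ and $\chi(w,\nu)\le\varepsilon$.

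For small $\varepsilon$, these bounds imply strict feasibility, that is, $s,y>0$ and $c(z)<0$. They also give $y_i\asymp\nu$ and $s_i\asymp1$ on $\mathcal A$, and $y_i\asymp1$ and $s_i\asymp\nu$ on $\mathcal I$.

In Lemmas 1–3, $w$ is at level $\nu$, the target is $\mu\in(0,\nu]$, and $d,e,n$ refer to the target. With $\Gamma=1+d/\nu$, the Lipschitz continuity of the central path gives

$$
\sqrt\nu\,\Gamma\lesssim\varepsilon,\qquad\Gamma d\lesssim\varepsilon^2,\qquad\|z-z^\star\|\lesssim\nu\Gamma,\qquad n\le K_0\nu,\tag{6}
$$

where $K_0$ depends only on the problem.

The gains in (3) need not stay bounded as $\nu\to0$, so we estimate whole closed-loop responses. Let $P_t\xi$ be the sequence that vanishes before time $t$, has $\delta x_t=\xi$, and then follows the linearised dynamics with $\delta u_j=\beta_j\delta x_j$.

**Lemma 1.** *Fix $G,\sigma,\bar\rho>0$, and let $\varepsilon$ be sufficiently small. Suppose that $H_t\succeq\sigma I$ and $\|V_x^j-\lambda_j^\star\|\le G$ for $j>t$. Then*

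$$
\|P_t\|\lesssim\Gamma,\qquad\|J_{\mathcal A}P_t\|\le K,\qquad\|V_x^t-\lambda_t(\mu)\|\le Kn/\nu+O(\Gamma d),
$$

*where $K$ does not depend on $G,\sigma,\bar\rho$.*

*Proof.* The case $t=N$ is immediate. Let $t<N$, $\|\xi\|=1$ and $\zeta=P_t\xi$. Write $\zeta=\zeta^0+Z_tv$, where $\zeta^0$ is the response to $\xi$ with zero controls. Put

$$
B=J_{\mathcal A}Z_t,\qquad\tilde W=W+J_{\mathcal I}^T\Sigma_{\mathcal I}J_{\mathcal I}.
$$

The blocks of $\tilde W$ from time $t$ on are bounded. By the Riccati recursion, $v$ minimises $\zeta^T(W+J^T\Sigma J)\zeta$. Hence

$$
Z_t^T\tilde W\zeta+B^T\Sigma_{\mathcal A}J_{\mathcal A}\zeta=0.\tag{7}
$$

Let $B^\star$ be the value of $B$ at $z^\star$. It may be rank deficient. Let $v^0$ be the least-norm solution of the normal equations

$$
B^{\star T}\Sigma_{\mathcal A}(J_{\mathcal A}\zeta^0+B^\star v^0)=0 .
$$

The condition number of $\Sigma_{\mathcal A}$ is bounded, so $B^\star v^0$ is bounded. Since $v^0\perp\ker B^\star$, both $v^0$ and $\zeta^1=\zeta^0+Z_tv^0$ are bounded by constants depending only on the problem.

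By (6), $\|B-B^\star\|\lesssim\nu\Gamma$. Comparison with the normal equations gives $B^T\Sigma_{\mathcal A}J_{\mathcal A}\zeta^1=O(\Gamma)$. Thus (7) yields $H_t(v-v^0)=O(\Gamma)$, and $\|v-v^0\|\lesssim\Gamma$. Moreover,

$$
\nu^{-1}\|B(v-v^0)\|^2\lesssim(v-v^0)^TH_t(v-v^0)+\|v-v^0\|^2\lesssim\Gamma^2 .
$$

Therefore $\|J_{\mathcal A}\zeta\|\le\|J_{\mathcal A}\zeta^1\|+O(\varepsilon)$. This proves the first two bounds.

Unrolling the recursion for $V_x^t$ gives $\xi^TV_x^t=g^T\zeta$. Equations (2), with multipliers $s(\mu),\lambda(\mu)$, hold at $z$ up to $O(d)$. Multiply them by $\zeta_j$ and sum over $j\ge t$ to obtain

$$
(\nabla F+J^Ts(\mu))^T\zeta=\xi^T\lambda_t(\mu)+O(\Gamma d).
$$

Consequently,

$$
\xi^T\big(V_x^t-\lambda_t(\mu)\big)=(\tilde s-s(\mu))^TJ\zeta+O(\Gamma d).\tag{8}
$$

Finally,

$$
y_i(\tilde s_i-s_i(\mu))=s_i(\mu)(y_i(\mu)-y_i)+s_i(c_i+y_i).
$$

So $\tilde s_i-s_i(\mu)$ is $O(n/\nu)$ on $\mathcal A$ and $O(d)$ on $\mathcal I$, with constants depending only on the problem. The third bound follows after enlarging $K$. ∎

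The value gradients and the shift contribute to the error in $W$ through

$$
h=\rho+\max_t\|V_x^t-\lambda_t(\mu)\|.
$$

**Lemma 2.** *Let $\sigma$ be sufficiently small, $\bar\rho$ sufficiently large, and then $\varepsilon$ sufficiently small. The backward pass is well defined, $H_0\succeq\sigma I$, the conclusions of Lemma 1 hold for all $t$, and $h\lesssim1$. If $\mu=\nu$, then $\rho=0$ and $h\lesssim n/\nu+\Gamma d$.*

*Proof.* By Assumption 1, adding a large multiple of $(J_{\mathcal A}Z)^TJ_{\mathcal A}Z$ makes $Z^T\nabla^2_{zz}\mathcal L\,Z$ positive definite at the solution. The diagonal entries of $\Sigma_{\mathcal A}$ are of order $1/\nu$. Hence there are $\sigma,G_0>0$ such that, for small $\varepsilon$, we have $H_t\succeq\sigma I$ whenever $\|V_x^j-\lambda_j^\star\|\le G_0$ for $j>t$.

If $\mu=\nu$, then $n/\nu\le\varepsilon$. Backward induction with Lemma 1 and $\rho=0$ gives $\|V_x^t-\lambda_t^\star\|=O(\varepsilon)\le G_0$ for every $t$. This proves the last assertion.

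In general, set $G=KK_0+1$. Choose $\bar\rho$ so that, with this shift, $Z_t^TWZ_t\succeq I$ whenever $\|V_x^j-\lambda_j^\star\|\le G$ for $j>t$. Suppose these bounds hold for some $t$. Then $H_t\succeq\sigma I$, by the choice of $\bar\rho$ if $\rho=\bar\rho$, and by the shift rule if $\rho=0$. Lemma 1 and (6) give

$$
\|V_x^t-\lambda_t^\star\|\le KK_0+O(\varepsilon^2)\le G,
$$

which completes the backward induction. ∎

**Lemma 3.** *With constants chosen as in Lemma 2, the errors after the pass, relative to $w(\mu)$, satisfy*

$$
\begin{aligned}
d^+&\lesssim(h+e+\Gamma d)\,d,\\
e^+&\lesssim(h+e)\,d+d^2/\nu,\\
n^+&\lesssim\nu(h+e)\,d+(d+e)\,n+d^2 .
\end{aligned}\tag{9}
$$

*Proof.* We first treat the linear step. Let $Zv$ solve (4), and put

$$
\hat z=z+Zv,\qquad\hat y=-c-JZv,\qquad\hat s=\tilde s+\Sigma JZv,\qquad\Theta=(h+e+d)d .
$$

Then $Z^T(\nabla F+J^T\hat s+WZv)=0$ and $S\hat y+Y\hat s=\mu\mathbf 1+Sy$. The latter identity is equivalent to

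$$
s_i(\hat y_i-y_i(\mu))+y_i(\hat s_i-s_i(\mu))=(s_i-s_i(\mu))(y_i-y_i(\mu)).\tag{10}
$$

Both $z$ and $z(\mu)$ satisfy the dynamics. Thus $z(\mu)-z=Z\bar v+O(d^2)$ with $\bar v=u(\mu)-u$. Taylor expansions of $\nabla_z\mathcal L$ and $c$ give

$$
Z^T(\nabla F+J^Ts(\mu)+WZ\bar v)=O(\Theta),\qquad\hat y-y(\mu)=-JZ(v-\bar v)+O(d^2).
$$

Therefore

$$
\begin{bmatrix}Z^TWZ&Z^TJ^T\\-SJZ&Y\end{bmatrix}\begin{bmatrix}v-\bar v\\\hat s-s(\mu)\end{bmatrix}=O(\Theta).
$$

This matrix has a uniformly bounded inverse. Indeed, replacing $Y_{\mathcal A}$ and $S_{\mathcal I}$ by zero changes it by $O(\nu)$. The inactive multipliers can then be eliminated. After row scaling, what remains is a saddle-point matrix in which $J_{\mathcal A}Z$ has uniformly full row rank and $Z^TWZ\succeq(\sigma-O(\nu))I$ on its kernel.

It follows that $(\hat z,\hat s,\hat y)=w(\mu)+O(\Theta)$. Substitution in (10) yields

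$$
\|\hat y_{\mathcal A}-y_{\mathcal A}(\mu)\|+\|\hat s_{\mathcal I}-s_{\mathcal I}(\mu)\|\lesssim\nu\Theta+(d+e)n.\tag{11}
$$

Now consider the nonlinear forward pass. Let $\Delta_t=f_t(z_t^+)-f_t(z_t)-f_z(z_t^+-z_t)$. The same affine policy generates $\hat z$ and $z^+$, so

$$
z^+-\hat z=\sum_{t<N}P_{t+1}\Delta_t .
$$

Stage $t$ of this sum involves only $\Delta_j$ with $j<t$. Since $\|\hat z-z\|\lesssim d$ and $\Gamma d\lesssim\varepsilon^2$, forward induction gives $\|z_t^+-z_t\|\lesssim d$ and $\|\Delta_t\|\lesssim d^2$. By Lemma 1,

$$
\|z^+-\hat z\|\lesssim\Gamma d^2,\qquad\|J_{\mathcal A}(z^+-\hat z)\|\lesssim d^2 .
$$

Hence $s^+-\hat s=\Sigma J(z^+-\hat z)$ is $O(d^2/\nu)$ on $\mathcal A$ and $O(\nu\Gamma d^2)=O(d^2)$ on $\mathcal I$. In either variant, both $y^+$ and $-c(z^+)$ equal $\hat y-J(z^+-\hat z)+O(d^2)$. Together with (11), these estimates prove (9). ∎

A first consequence is a version of the quadratic convergence theorems of [1] that is uniform in $\mu$.

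**Corollary 1.** *If $w$ is at level $\mu$, the pass with target $\mu$ is unshifted and $\chi(w^+,\mu)\lesssim\chi(w,\mu)^2$.*

*Proof.* Lemma 2 gives $h+e+\Gamma d\lesssim\chi(w,\mu)$. Substitute this in (9). ∎

### C. Convergence to the solution

The three errors in (9) decay at different speeds. Their exponents will obey

$$
D_0=D_1,\qquad D_{j+1}=D_j+2R_j,\qquad R_{j+1}=\min\{D_j,\ R_j+D_{j-1}\}\quad(j\ge1).\tag{12}
$$

Let $(D_j^\circ,R_j^\circ)$ be the solution with $D_1=R_1=1$. For $m=(8^{i+1}-1)/7$, induction on $i\ge0$ shows that its values at $j=3i+1,\,3i+2,\,3i+3$ are

$$
\big(m,\tfrac{m+1}2\big),\qquad(2m+1,\,m),\qquad(4m+1,\,2m).
$$

Consequently,

$$
|2R_j^\circ-D_j^\circ|=1,\qquad D^\circ_{p-1}=2\lceil2^p/7\rceil-1,\qquad\tau_p=\frac{2D^\circ_{p-1}}{D^\circ_{p-1}+1}\quad(p\ge3).\tag{13}
$$

**Theorem 1.** *Let Assumption 1 hold, let $\sigma,\bar\rho$ be as in Lemma 2, and let $p\ge2$. There are $M\ge1$ and $\bar\mu,\theta>0$ with the following property. Suppose that*

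$$
0<\nu_0\le\bar\mu,\qquad M\nu_i^{\tau_p}\le\nu_{i+1}\le\nu_i,\qquad\|w_0-w(\nu_0)\|\le\theta\nu_0 .
$$

*Starting from the iterate $w_0$, use each of $\nu_1,\nu_2,\dots$ as the target of $p$ passes. Then every iterate is strictly feasible, and only the first pass for each value can be shifted. After $pi$ or more passes,*

$$
\|z-z^\star\|\lesssim\nu_i,\qquad\|s-s^\star\|\lesssim\nu_i^{2/\tau_p-1}.
$$

*Proof.* Write $\tau=\tau_p$. Let $b=1$ if $p\ge3$, and $b=2/\tau-1$ if $p=2$. We show by induction that, when the passes for a value $\nu$ are complete, the errors relative to $w(\nu)$ satisfy

$$
d\le\nu,\qquad e\le\nu^b,\qquad n\le\varepsilon\nu/2.\tag{14}
$$

For small $\theta$ this holds initially. For small $\bar\mu$ it places the iterate at level $\nu$.

Let $\mu$ be the next value, and put $\psi=\nu^2/\mu$. Then $\mu\le\nu\le\psi\le\nu^{2-\tau}$. Let $d_j,e_j,n_j$ be the errors relative to $w(\mu)$ after $j$ passes. Before the first pass, $d,n\lesssim\nu$, $e\lesssim\nu^b$ and $h,\Gamma\lesssim1$. Hence

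$$
d_1\lesssim\nu,\qquad e_1\lesssim\nu,\qquad n_1\lesssim\nu^{1+b}.\tag{15}
$$

All implied constants in this proof are independent of $M$.

*Case $p\ge3$.* We claim that, for $1\le j\le p$,

$$
d_j^2/\mu\lesssim\psi^{D_j^\circ},\qquad e_j\lesssim\psi^{D^\circ_{j-1}},\qquad n_j/\mu\lesssim\psi^{R_j^\circ}.\tag{16}
$$

For $j=1$ this follows from (15). If it holds for $j$, then the iterate is at level $\mu$, because $\psi$ is small. Since $\mu\le\psi$, we have $d_j\lesssim\psi^{(D_j^\circ+1)/2}$. By (13),

$$
d_j\lesssim\psi^{R_j^\circ},\qquad\psi^{R_j^\circ}d_j\lesssim\psi^{D_j^\circ}.
$$

Also $R_j^\circ\le D^\circ_{j-1}\le D_j^\circ$, so Lemma 2 gives $h+e+\Gamma d\lesssim\psi^{R_j^\circ}$ in the next pass. Now (9) yields

$$
d_{j+1}^2/\mu\lesssim\psi^{D_j^\circ+2R_j^\circ},\qquad e_{j+1}\lesssim\psi^{D_j^\circ},\qquad n_{j+1}/\mu\lesssim\psi^{D_j^\circ}+\psi^{R_j^\circ+D^\circ_{j-1}}.
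$$

This proves (16).

With $E=D^\circ_{p-1}$, the condition $\mu\ge M\nu^\tau$ says that $\psi^E\le M^{-(E+1)}\mu$. Thus

$$
e_p+d_p^2/\mu\lesssim M^{-(E+1)}\mu,\qquad n_p\lesssim\psi\mu .
$$

For large $M$ and small $\bar\mu$, this is (14) at $\mu$.

*Case $p=2$.* Here $1+b=2/\tau=2\tau-1$. By (15), $n_1/\mu\lesssim\nu^{\tau-1}$, so the first iterate is at level $\mu$. In the second pass, $h+e+\Gamma d\lesssim\nu^{2\tau-1}/\mu$. Therefore

$$
d_2\lesssim\nu^{2\tau}/\mu\le M^{-2}\mu,\qquad e_2\lesssim\psi\le M^{-2/\tau}\mu^b,\qquad n_2\lesssim\psi\mu .
$$

Again (14) follows.

In both cases, $d_j\lesssim\nu$ and $e_j\lesssim\psi\le\nu^{2/\tau-1}$ for $1\le j\le p$. Together with (14), this gives the stated error bounds. ∎

Theorem 1 covers the update $\mu\leftarrow\mu^\tau$ for every $1<\tau<\tau_p$, once $\nu_0$ is small enough. For $p=3$ and $\nu_{i+1}=M\nu_i^{3/2}$, we have $M^2\nu_i=(M^2\nu_0)^{(3/2)^i}$. The iterates then converge with R-order at least $\sqrt[3]{3/2}$ per pass.

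The loss relative to Newton's method disappears if the controls at each stage act independently on the constraints active at that stage.

**Proposition 1.** *Suppose, in addition to Assumption 1, that the active rows of $\partial c_t/\partial u$ are linearly independent at $z^\star$ for every $t$. Then, in the setting of Theorem 1, one pass per value suffices whenever $M\nu_i^2\le\nu_{i+1}\le\nu_i$. No pass is shifted, and $\|w_i-w^\star\|\lesssim\nu_i$.*

*Proof.* In Lemma 1, the rows of $B$ from stage $t$ on form a block triangular matrix of uniformly full row rank. The earlier rows of $J_{\mathcal A}\zeta$ vanish. We can therefore choose a bounded $v^0$ with $J_{\mathcal A}\zeta^1=0$. Equation (7) gives first $\|\zeta\|\lesssim1$, and then $\|J_{\mathcal A}\zeta\|\lesssim\nu$.

By (8) and the induction in Lemma 2, $\rho=0$ and $h\lesssim n+d$. In (9), the term $d^2/\nu$ becomes $d^2$. Starting from (14) with $b=1$, one pass now gives $d^++e^++n^+\lesssim\nu^2$. For large $M$, this restores (14). ∎

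## IV. A Worst-Case Example

### A. The problem

Take $N=2$, state $x=(y,v)$, control $u=(u^1,u^2)$, and

$$
f(x,u)=\begin{bmatrix}u^1-\frac\kappa2(u^2)^2\\u^2\end{bmatrix},\qquad q_1=y+\tfrac12(v-y)^2+\tfrac12\|u\|^2,\qquad q_0=q_2=0.\tag{17}
$$

The only inequality constraint is $y\ge0$ at time $1$. From now on $(y,v)$ denotes $x_1$.

The solution is $y=v=0$ with $s^\star=1$, and Assumption 1 holds. The central path is $y=v=\mu$, $s=1$, $u_1=0$. We start on this path, so $u_1$ stays zero. The constraint is linear, so its slack stays equal to the state component $y$ and the two variants coincide.

For a pass with target $\mu$, define the signed quantities

$$
\omega=v-y,\qquad e=s-1,\qquad n=y-\mu,\qquad\eta=n/y,\qquad h=\kappa(\eta-\omega).
$$

Then $V_x^1=(\eta-\omega,\ \omega)$. Let $(\delta_y,\delta)$ be the linearised change of $(y,v)$. The unshifted model (4) is

$$
(\eta-\omega)\delta_y+\omega\delta+\tfrac12(\delta-\delta_y)^2+\frac s{2y}\delta_y^2-\frac h2\delta^2.\tag{18}
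$$

Its stationary point satisfies $\omega+\delta-\delta_y=h\delta$ and $\delta_y=(y/s)(h\delta-\eta)$. The forward pass gives

$$
v^+=v+\delta,\qquad y^+=y+\delta_y-\tfrac\kappa2\delta^2,\qquad s^+=\mu/y-(s/y)(y^+-y).
$$

Hence a pass is described exactly by

$$
\begin{aligned}
\delta&=-\frac{\omega+y\eta/s}{1-h-hy/s},&\omega^+&=h\delta+\frac\kappa2\delta^2,\\
e^+&=\frac{\kappa s}{2y}\delta^2-h\delta,&n^+&=\frac ys(\eta e-e^+).
\end{aligned}\tag{19}
$$

**Remark 2.** Regularisation may be needed arbitrarily close to a regular solution. Take $\kappa=2$, start at $w(\nu)$ and use a target $\mu<\nu/2$. Then $h>1$, so (18) is indefinite. The positive definiteness of $\hat Q_{uu}^t$ assumed in [1] thus fails after such a reduction, however small $\nu$ is.

For the rest of the section, $\kappa=1/10$. If $w$ is close to $w^\star$ and $|\eta|\le1$, then (18) gives $H_0\succeq\frac12I$. Every pass considered below has this property, so none is shifted.

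### B. Exponents along a schedule

**Definition 2.** A *power schedule* uses the target $\mu_0^{L_k}$ in pass $k$, where $1\le L_1\le L_2\le\cdots$ are fixed, and starts at $w_0=w(\mu_0)$. It is *stable* if, for every $k$, the iterate $w_k$ is defined and strictly feasible for all sufficiently small $\mu_0$, and $w_k\to w^\star$ as $\mu_0\to0$.

Power schedules are the rules $\mu\leftarrow\mu^\tau$ in which $\tau\ge1$ may change from pass to pass. Stability does not require the iterates to remain centred.

All limits below are taken as $\mu_0\to0$, for a fixed number of passes. If $X\sim\gamma\mu_0^a$ with $\gamma\ne0$, we write $\operatorname{ord}X=a$ and $[X]=\gamma$. We set $\operatorname{ord}0=\infty$ and $[0]=0$.

Passes with $L_k=1$ do not move the iterate, and we discard them. Divide the others into maximal *blocks* with a common exponent. Attach a pair $(A,C)$ to each block, starting from $A=C=1$. For a block of $p$ passes with exponent $\Lambda$, solve (12) with

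$$
D_1=2A-\Lambda,\qquad R_1=\max\{2C-\Lambda,0\},
$$

and put $a_j=(\Lambda+D_j)/2$. The pair for the next block is

$$
A^+=\min\{\Lambda,a_p\},\qquad C^+=\min\{\Lambda,a_{p-1}\}.\tag{20}
$$

**Lemma 4.** *For a stable power schedule on (17), every block satisfies $C\le A<\Lambda$ and $\min\{\Lambda,2C\}<2A$. If $p\ge2$, then $\Lambda<2A$. After pass $j$ of the block,*

$$
\operatorname{ord}\|x_1\|=\min\{\Lambda,a_j\}.
$$

*Proof.* We will use the following consequence of stability. If $y$ and $\omega$ have leading terms and the next pass has $|\eta|\le1$, then

$$
\omega^2=o(y).\tag{21}
$$

Otherwise $y=o(\omega)$ and $|\delta|\asymp|\omega|$, so $e^+$ in (19) does not tend to zero.

We prove by induction that the following hold at the start of each block, where $l=\operatorname{ord}y$:

- (a) $l<\Lambda$, $A=\min\{l,\operatorname{ord}\omega\}$ and $2C=\min\{2A,\operatorname{ord}(ye)\}$.
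- (b) $|[\omega]|\le1/6$, and $[y]=1$ if $l=A$.
- (c) If $\operatorname{ord}(ye)\le2A$, then $[\omega]^2\le[ye]\le1/100$.

They hold for the first block, where $y=\mu_0$ and $\omega=e=0$. Write $\mu=\mu_0^\Lambda$, and let a subscript $j$ mark the values after pass $j$ of the block.

*The first pass.* Here $\eta\to1$ and $h\to\kappa$. By (b), the leading terms of $\omega$ and $y$ cannot cancel. Thus

$$
\delta\sim-\tfrac{10}9(\omega+y),\qquad\operatorname{ord}\delta=A,\qquad|[\delta]|<\tfrac43,
$$

and $[\delta]<-0.9$ if $l=A$. It follows that $\omega_1\sim\kappa\delta$ has order $A$ and $|[\omega_1]|\le1/6$. Next,

$$
ye_1=(1+o(1))\tfrac\kappa2\delta^2-(1+o(1))\kappa y\delta .
$$

The contribution $-\kappa y\delta$ is negligible if $l>A$ and positive if $l=A$. So $ye_1$ has order $2A$, and $0<[ye_1]<1/4$.

Now consider $n_1=(1+o(1))ye-(1+o(1))ye_1$. If the two terms have equal orders, their coefficients differ by (c):

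- if $l=A$, then $[ye_1]>0.09>[ye]$;
- if $l>A$, then $[ye_1]=\frac5{81}[\omega]^2<[ye]$.

Hence $\operatorname{ord}n_1=2C$ and $|[n_1]|\le1/4$. Since $e,e_1\to0$, we also have $2C>l$.

Therefore $y_1=\mu+n_1$ has order $l_1=\min\{\Lambda,2C\}>l$. The ratio $\mu/y_1$ tends to zero if $\Lambda>2C$, and to a number in $[\frac45,\frac43]$ otherwise. By (21), $l_1<2A$.

If $p=1$, then $l_1>A$ and $\operatorname{ord}(y_1e_1)=l_1+2A-l>2A$. So (a)–(c) hold for the next block with $A^+=C^+=A$, as in (20).

*The later passes.* Suppose that $\eta_j$ is bounded and

$$
n_j=o(\omega_j),\qquad\omega_j=o(\eta_j),\qquad|[\eta_j]|\le1,\qquad|[\omega_j]|\le\tfrac16.\tag{22}
$$

In pass $j+1$ we then have $h\sim\kappa\eta_j$ and $\delta\sim-\omega_j/(1-h)$. Equations (19) become

$$
\begin{gathered}
\omega_{j+1}\sim\kappa\eta_j\delta,\qquad y_je_{j+1}\sim\tfrac\kappa2\delta^2,\\
n_{j+1}=(1+o(1))n_je_j-(1+o(1))\tfrac\kappa2\delta^2.
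\end{gathered}\tag{23}
$$

In particular, $|[\delta]|<1/5$, $|[\omega_{j+1}]|\le\kappa|[\delta]|$ and $\omega_j^2=o(\omega_{j+1})$.

Conditions (22) hold for $j=1$, because $2C>l\ge A$ and $\operatorname{ord}\eta_1=R_1<A$. The product $n_1e_1$ has order $2C+2A-l>2A$. Thus $n_2\sim-\frac\kappa2\delta^2$ is negative and has order $2A$.

Feasibility of $y_2=\mu+n_2$ forces $\Lambda\le2A$. If $\Lambda=2A$, then $R_1=0$, $\operatorname{ord}\omega_2=A$ and $\operatorname{ord}y_2=2A$, contrary to (21). Hence $\Lambda<2A$ and $y_2\sim\mu$.

For $j\ge2$ we have, inductively, $n_j<0<e_j$. The two contributions to $n_{j+1}$ in (23) therefore have the same sign. Reading off orders gives $y_j\sim\mu$ and

$$
\operatorname{ord}\omega_j=a_j,\qquad\operatorname{ord}\eta_j=R_j,\qquad\operatorname{ord}e_j=D_{j-1}.\tag{24}
$$

There is one exception: if $\Lambda>2C$, then $\operatorname{ord}e_2>D_1$. In that case $D_2=D_1$ and $n_2e_2$ is negligible in (23). The value $R_3=D_2$ given by (12) is therefore still correct.

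To complete this inner induction, we check that (22) persists.

- We have $|\omega_{j+1}|=O(|n_j\omega_j|/\mu)=o(\omega_j^2/\mu)$, while $\omega_j^2/\mu=O(|\eta_{j+1}|)$. Thus $\omega_{j+1}=o(\eta_{j+1})$.
- We have $\delta^2=o(\omega_{j+1})$. For $j\ge2$, also $y_je_j=O(\omega_{j-1}^2)=o(\omega_j)$, so $n_je_j=o(\omega_{j+1})$. Thus $n_{j+1}=o(\omega_{j+1})$.
- Whenever $n_je_j$ is not negligible, $[e_j]\le1/100$. Thus $|[\eta_{j+1}]|\le1/50$.

*The end of a block with $p\ge2$.* Here $y_p\sim\mu$. With $\delta$ the last step,

$$
y_pe_p\sim\frac\mu{y_{p-1}}\cdot\frac\kappa2\delta^2 .
$$

If $p=2$ and $\Lambda>2C$, this has order above $2A=2A^+=2C^+$. Otherwise it has order $2a_{p-1}$, and its coefficient lies between $[\delta]^2/25$ and $[\delta]^2/15$. Since $[\omega_p]^2\le[\delta]^2/100$ and $|[\delta]|<1/5$, conditions (a)–(c) hold for the next block in either case.

Finally, $\|x_1\|\asymp y+|\omega|$. The last assertion follows from the first-pass estimates and (24). ∎

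We will use two elementary properties of (12). For nonnegative initial values, its solution is continuous, nondecreasing and positively homogeneous in $(D_1,R_1)$. Also, the solution starting from $(D,0)$ is the solution starting from $(D,D)$ delayed by one index. In particular,

$$
D_p=D^\circ_{p-1}D_1\qquad\text{if }R_1=0.\tag{25}
$$

### C. Sharpness of the thresholds

**Theorem 2.** *Let $p\ge1$ and $\tau>\tau_p$. The power schedule with $p$ passes per value and update $\mu\leftarrow\mu^\tau$ is not stable on problem (17) with $\kappa=1/10$.*

*Proof.* Suppose it is stable. If $p=1$, every block has $A=C=1$. Lemma 4 then gives $\Lambda<2$ for every block, which is impossible.

Let $p\ge2$. For each block put $L=\Lambda/\tau$, so that $C\le A\le L$. Taking upper limits over the blocks, define

$$
\bar D=\limsup\frac{2A-\Lambda}L,\qquad\bar R=\limsup\frac{2C-\Lambda}L .
$$

Lemma 4 gives $\tau<2$, $\bar R\le\bar D$ and $0\le\bar D\le2-\tau$.

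Now let $D_j,R_j$ solve (12) from $D_1=\bar D$ and $R_1=\max\{\bar R,0\}$. By (20), monotonicity and homogeneity,

$$
\tau(\bar D+\tau-1)\le D_p,\qquad\tau(\bar R+\tau-1)\le D_{p-1}.\tag{26}
$$

Suppose that $p\ge3$, and put $E=D^\circ_{p-1}\ge3$. We claim that

$$
\tau(\tau-1)\le(E-\tau)\bar D.\tag{27}
$$

If $\bar R\le0$, this follows from (25) and the first inequality in (26). If $\bar R>0$, then $R_j\le R_j^\circ\bar D$, and so

$$
D_{p-1}=\bar D+2\bar R+2\sum_{j=2}^{p-2}R_j\le(E-2)\bar D+2\bar R .
$$

The second inequality in (26) and $\bar R\le\bar D$ again give (27). Substituting $\bar D\le2-\tau$ yields $\tau\le E(2-\tau)$. By (13), this means $\tau\le\tau_p$, a contradiction.

Suppose that $p=2$. The first inequality in (26) rules out $\bar R\le0$. Thus $D_2=\bar D+2\bar R$. Eliminating $\bar R$ from (26) gives

$$
(\tau+2)(\tau-1)\le\bar D\,(1-\tau+2/\tau)\le(2-\tau)(1-\tau+2/\tau).
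$$

This reduces to $2\tau^2-\tau-2\le0$, that is, $\tau\le\tau_2$, again a contradiction. ∎

### D. The best order over all power schedules

One might hope to gain by alternating aggressive reductions with longer recentring phases. The next theorem shows that this cannot raise the order.

**Theorem 3.** *Let $r=\sqrt[3]{3/2}$. For every stable power schedule on problem (17) with $\kappa=1/10$, and every $k$, the trajectory $z^{(k)}$ after $k$ passes satisfies*

$$
\liminf_{\mu_0\to0}\ \frac{\|z^{(k)}-z^\star\|}{\mu_0^{\,r^{k+1}}}>0 .
$$

*If $k\equiv2\pmod3$, the exponent $r^{k+1}$ cannot be replaced by a smaller one.*

*Proof.* Attach to a pair $(A,C)$ the potential

$$
\Phi=\max\{A+C,\ 2A/r\}.
$$

We show that a block of $p$ passes gives

$$
\Phi^+\le r^p\Phi.\tag{28}
$$

We use $r>8/7$, $A\le r\Phi/2$ and $C\le A$. The last inequality implies $C\le\Phi/2$.

If $p=1$, then $A^+=C^+=A$, so $\Phi^+=2A\le r\Phi$.

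Suppose that $p\ge2$ and $\Lambda>2C$. By the delay property behind (25), the map (20) is the one-pass map $(A,C)\mapsto(A,A)$ followed by the map of a block of $p-1$ passes with exponent $\Lambda<2A$. It therefore suffices to treat $p\ge2$ with $\Lambda\le2C$.

In that case, (12) and $R_3\le D_2$ give

$$
a_1=A,\quad a_2=A+2C-\Lambda,\quad a_3=3A+2C-2\Lambda,\quad a_4\le5A+6C-5\Lambda .
$$

Put $T_j=\Lambda+\min\{\Lambda,a_j\}$. For $m\ge1$, the maximum over $\Lambda$ of $\Lambda+\min\{\Lambda,X-m\Lambda\}$ is $2X/(m+1)$. Hence

$$
\begin{aligned}
T_2&\le A+2C\le\tfrac32\Phi=r^3\Phi,\\
T_3&\le\tfrac23(3A+2C)\le\tfrac{4+r}3\Phi\le r^4\Phi,\\
T_4&\le\tfrac13(5A+6C)\le\tfrac{11}6\Phi\le r^5\Phi,\\
T_j&\le2\Lambda\le4C\le2\Phi\le r^{j+1}\Phi\qquad(j\ge5).
\end{aligned}
$$

For every $p\ge2$, it follows that $2A^+/r\le T_p/r\le r^p\Phi$. For $p\ge3$, also $A^++C^+\le T_{p-1}\le r^p\Phi$. For $p=2$,

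$$
A^++C^+\le\tfrac12(A+2C)+A\le(1+r/4)\Phi\le r^2\Phi .
$$

This proves (28).

Initially $\Phi=2$. Apply (28) to the first $k$ passes, truncating the last block if necessary. The resulting pair satisfies $A\le r\Phi/2\le r^{k+1}$. By Lemma 4, $\operatorname{ord}\|x_1\|=A$, which proves the bound.

For sharpness, use three passes per value and $1<\tau<3/2$. This schedule is stable by Theorem 1. By (20), $A=C=\tau^i$ after $3i$ passes. Two passes later, the error has order $\tau^i\min\{\tau,3-\tau\}=\tau^{i+1}$. This tends to $r^{3i+3}$ as $\tau\uparrow3/2$. ∎

In particular, no stable power schedule on (17) satisfies

$$
\|z^{(k)}-z^\star\|\le\mu_0^{\gamma\varrho^k}\quad\text{for all $k$ and all small $\mu_0$},
$$

with $\gamma>0$ and $\varrho>r$. Under Assumption 1, Theorem 1 provides such a bound for every $1<\varrho<r$. In this sense $r$ is the worst-case order of full-step IPDDP with power updates. The statement does not exclude a faster individual run from an exceptional value of $\mu_0$.

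**Remark 3 (Adaptive rules).** The lower bound in Theorem 3 also holds for any stable rule that chooses each update exponent from a fixed finite subset of $[1,\infty)$, possibly by inspecting the iterates. Indeed, every sequence $\mu_0\to0$ has a diagonal subsequence on which each decision is eventually constant, and the proofs apply along that subsequence. For small $\mu$, the residual test of [1] chooses between the exponents $1$ and $1.2$, so it is a rule of this form.

## V. Conclusions

For a regular problem with active state constraints, IPDDP can be much slower than the primal-dual Newton method as $\mu\to0$, although it converges quadratically for each fixed $\mu$. For full steps and power updates, the numbers (1) are the sharp worst-case thresholds on the update exponent. The best uniform order per pass is $\sqrt[3]{3/2}$, and it is approached with three passes per value. The exponent $1.2$ used in [1] is locally safe with two passes per value, but not with one.

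Our results are local and asymptotic, and we have not estimated how the constants depend on the horizon. The negative results do not cover damped steps or targets that depend continuously on the iterates. Extending them to those cases, and showing that a filter eventually accepts the full steps of Theorem 1, are natural directions for further work.
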